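# The Price of Quantized Messages in Gossip-Based Gradient-Free Optimization: Nearly Tight Bounds on Well-Connected Networks in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers $N$ agents that minimize a sum of private Lipschitz convex functions on $\mathbb R^d$ by random gossip. When two agents meet, each may evaluate its own function twice, exactly, and send at most $B$ bits. The agents know the network and share a random seed, and local arithmetic is not counted. For small $\epsilon$ and high dimension ($d\ge N^2$ and $d/\ln d\ge C\epsilon^{-8/3}$), we prove that the number of meetings needed for relative accuracy $\epsilon$ is, up to logarithmic factors,
$$\frac{d}{\epsilon^{2}}+\frac{Nd}{B\,\epsilon^{2/3}}.$$
The lower bound holds for every randomized method on every connected network. The upper bound holds on complete graphs, hypercubes and bounded-degree expanders with uniform neighbor selection, and on other networks with an additional routing factor. In this regime, a well-connected network can therefore achieve a linear speedup up to about $B\epsilon^{-4/3}$ agents, and no further.

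## 1. Introduction

In multiagent optimization, a network minimizes a sum of convex functions, each held by one agent [1, 2]. Yuan [3] showed that neither subgradients nor a common clock is needed for this. It suffices that random pairs of neighbors meet, as in the gossip algorithm [4], and that each of the two evaluates its function twice. The theorem in [3] is asymptotic, and its messages are vectors of $d$ real numbers. That paper ends by asking about the effect of quantizing the messages.

The question matters especially for gradient-free methods. One agent needs about $d$ evaluations to learn one gradient, so the agents would like to pool their evaluations. However, an evaluation is useful only if it is made at the right point, and that point also has $d$ coordinates.

In this paper, we determine the outcome of this conflict in high dimension. With $B$-bit messages, and in the model of Section 2, the optimal number of gossip iterations on a well-connected network is
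$$\frac{d}{\epsilon^{2}}+\frac{Nd}{B\,\epsilon^{2/3}}\tag{1}$$
up to logarithmic factors, provided that $\epsilon$ is small, $d\ge N^2$ and $d/\ln d\ge C\epsilon^{-8/3}$ (Theorem 9). The first term is the number of evaluations that a centralized method needs. The second is the time in which every agent can receive $\epsilon^{-2/3}$ vectors.

*Literature Review.* Random gradient-free oracles are analyzed in [5]. The centralized bound $O(d/\epsilon^2)$ is proved in [6], up to a logarithm, and in [7]. Its near-optimality for exact values is proved in [8].

Quantized multiagent methods appear in [9], and gradient-free methods with scalar messages and shared seeds in [10]. If the agents pool their evaluations in a subgradient method and all receive every iterate, then each receives $\epsilon^{-2}$ vectors. Primal-dual and sliding methods [11–13] reduce this to $\epsilon^{-1}$ vectors, but each agent then solves local subproblems with its own oracle calls. Parallel smoothing methods pool the oracle calls and use about $d^{1/4}\epsilon^{-1}$ rounds [14] or $d^{1/3}\epsilon^{-2/3}$ rounds [15, 16], with new query points in each round.

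Sending differently compressed iterates to different agents is studied in [17, 18]. The use of exactly Gaussian compression errors for smoothing is proposed in [19]. Lower bounds under bandwidth constraints are proved in [20] for smooth nonconvex stochastic problems and a class of methods that transmit coordinates. To our knowledge, the second term of (1) is new both as an upper bound and as a lower bound.

The contributions are as follows.

(i) We give a method that attains (1), up to logarithms and a routing factor, when $d\ge N^2$. It queries at the running average of its iterates, as in [21, 22]. We add a damping term that makes this average predictable, so that the agents can follow it from very short noisy messages. The noise is reused for many steps, and we prove that the iterates cannot adapt to it harmfully.

(ii) We prove that the second term of (1) is unavoidable in high dimension, whatever the messages contain. The hard function builds on the chain of [23] and the idea of a wall function from [15]. Its new feature is that each link remains closed until a single agent has learned a direction to constant correlation. What the network knows collectively does not open the link.

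*Notation and Terminology.* We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, $e_j$ for the $j$th basis vector, and $\Pi_{\mathcal X}$ for the projection on $\mathcal X$. The Gaussian law with mean $y$ and covariance $\sigma^2I$ is $\mathcal N(y,\sigma^2I)$. The letters $c,C$ and the symbol $O(\cdot)$ refer to positive absolute constants.

## 2. Problem Formulation

We first state the optimization problem and then describe how the agents communicate.

### 2.1. Constrained Multiagent Optimization

The problem is
$$\min_{x\in\mathcal X}f(x)\triangleq\sum_{i=1}^Nf^i(x),\tag{2}$$
where $N\ge2$, each $f^i:\mathbb R^d\to\mathbb R$ is convex and $L$-Lipschitz, and $\mathcal X$ is closed and convex. We assume that there is a solution $x^*$ with $\|x^*\|\le R$. A point $x\in\mathcal X$ is an *$\epsilon$-solution* if
$$f(x)-f(x^*)\le\epsilon NLR.$$
By rescaling, we take $L=R=1$. Agent $i$ has access to $f^i$ only through exact values.

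### 2.2. Gossip Algorithm

The network $G=(V,E)$, with $V=\{1,\dots,N\}$, is undirected and connected. At each *iteration*, independently of everything else, a uniformly random agent $i$ wakes up and meets a neighbor $j$ with probability $\pi_{ij}>0$. Thus the link $e=\{i,j\}$ is activated with probability $p_e=(\pi_{ij}+\pi_{ji})/N$. If $\pi^i$ is the probability that agent $i$ takes part in an iteration, then $\sum_i\pi^i=2$.

At a meeting, each of the two agents evaluates its own function at most twice. It then sends the other a string of at most $B$ bits, possibly empty, where $B\ge1$.

A *method* is any collection of measurable rules by which the agents choose their queries, messages and estimates. Memory and arithmetic are unrestricted. The agents know the network, its probabilities, $\mathcal X$, $L$, $R$, $\epsilon$ and the identities of their partners. They share a random seed that is independent of the functions.

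Let $k^*(\epsilon)$ be the least $k$ for which some method has the following property: on every instance, with probability at least $3/4$, every agent holds an $\epsilon$-solution after $k$ iterations.

The network enters our upper bound through one number. Choose a simple path for each ordered pair of agents. Let $\ell$ be the largest length of these paths and $c_e$ the number of them that use the link $e$. The *routing factor* is
$$\chi=\min_{\text{choices of paths}}\ \ell\,\max_{e\in E}\frac{c_e}{N^2p_e}.$$
With uniform neighbor selection, $\chi\le1$ on the complete graph, $\chi\le4$ on the star, and $\chi\le\log_2^2N$ on the hypercube. On bounded-degree expanders one can take $\ell=O(\ln N)$ and $c_e=O(N\ln N)$ [24], so $\chi=O(\ln^2N)$, with constants depending on the degree and the expansion.

In an *exchange*, every agent delivers one $B$-bit packet to every other agent and makes up to $N$ evaluations. Its packets and queries may depend on what it learned in earlier exchanges.

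**Lemma 1.** *Let $M$ be a possibly random number that is independent of the meetings. Then $M$ successive exchanges can be completed, without a common clock, in $O(\chi N^2\ln N\cdot\mathbb E[M])$ expected iterations.*

*Proof.* Use the paths that attain $\chi$. On each directed link, order the packets by exchange, then by the position of the link in the packet's path, then by source and destination. At a meeting, send the next packet if it is available, and the empty string otherwise. No headers are needed.

An agent starts a new exchange when it has sent and received all its own packets of the previous one. Sending them takes at least $N-1$ meetings, which allow $2(N-1)\ge N$ evaluations.

Suppose that all earlier exchanges and all earlier hops of the current exchange are finished. The next hop is finished once every link $e$ has been activated $c_e$ more times. For one link, the expected waiting time is at most $A=\max_ec_e/p_e$. By Markov's inequality on successive intervals, this time exceeds $j\lceil2A\rceil$ with probability at most $2^{-j}$. Hence the expected maximum over the links is $O(A\ln N)$. An exchange has at most $\ell$ hops, and $\ell A=\chi N^2$. □

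## 3. Gossip-Based Gradient-Free Method

In this section, we assume that $d\ge N^2$ and $0<\epsilon\le1$. Define
$$h^i(x)=\tfrac12\big(f^i(x)+\|x-\Pi_{\mathcal X}[x]\|\big),\qquad h=\frac1N\sum_ih^i.$$
Each $h^i$ is convex and 1-Lipschitz, and one value of $h^i$ costs one value of $f^i$. We have $f(\Pi_{\mathcal X}[x])\le2Nh(x)$, with equality on $\mathcal X$. Therefore $x^*$ minimizes $h$ over $\mathbb R^d$, and
$$f(\Pi_{\mathcal X}[x])-f(x^*)\le2N\big(h(x)-h(x^*)\big).\tag{3}$$

By adding dummy coordinates, which at most doubles $d$, we assume that $d$ is a power of two. Let $n$ be the largest power of two with $n\le N$. Arrange the coordinates in an $n\times(d/n)$ array. Agent $r\le n$ is the *keeper* of row $r$ and stores that row of the vectors $g_t,w_t,u_m,S_t$ defined below. Split the columns into $n$ groups of $d/n^2$ columns, and let $\mathsf P_a$ be the coordinate projection on group $a$.

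The method makes $T$ *steps*, arranged in *epochs* of $\tau$ steps. Its parameters are
$$T_0=\lceil(208/\epsilon)^2\rceil,\qquad\tau=\min\{N,\lceil T_0^{2/3}\rceil\},\qquad T=\tau\lceil T_0/\tau\rceil,$$
$$\eta=\frac1{\sqrt T},\qquad\sigma^2=\frac T{d\tau},\qquad\mu=\frac1{8(dT)^3}.$$
We also write $\Lambda=\ln(d/\epsilon)$.

**Gossip-Based Gradient-Free Method with Quantized Messages**

Initialize: $S_0=u_0=0$.

Epoch $m=0,\dots,T/\tau-1$:

(i) For $s=1,\dots,\tau$ and $t=m\tau+s$:

1. The keepers compute
$$w_t=-\eta\Big(2-\frac s\tau\Big)\sum_{m\tau<r<t}g_r,\qquad z_t=u_m+w_t,\qquad S_t=S_{t-1}+z_t.\tag{4}$$

2. By the procedure of Lemma 2, each agent $i$ receives $w_t+\sigma\xi_t^i$, where the $\xi_t^i$ are fresh independent standard Gaussian vectors. Since it knows $S_{m\tau}$ and $u_m$, it now knows $S_t+Y^i_{m,s}$, where $Y^i_{m,s}=\sigma\sum_{m\tau<r\le t}\xi_r^i$. It draws another standard Gaussian vector $\nu_t^i$ and sets
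$$q_t^i=\frac1t\Big(S_t+Y^i_{m,s}+\sigma\sqrt{2\tau-s}\;\nu_t^i\Big).\tag{5}$$

3. Let $\gamma_t^i$ be the vector whose $j$th entry is $\big(h^i(q_t^i+\mu e_j)-h^i(q_t^i)\big)/\mu$, rounded toward zero to a multiple of $\mu$. Agent $i$ takes a fresh uniform group $a_t^i$ from the seed. It computes only the entries of $\gamma_t^i$ in that group and sends them to their keepers. The keepers form
$$g_t=\frac nN\sum_{i=1}^N\mathsf P_{a_t^i}\gamma_t^i.\tag{6}$$

(ii) The keepers compute $u_{m+1}=u_m-\eta\sum_{m\tau<t\le(m+1)\tau}g_t$. They send $u_{m+1}$ and $S_{(m+1)\tau}$ exactly to all agents.

Output: every agent returns $\Pi_{\mathcal X}[S_T/T]$.

Every entry of $\gamma_t^i$ is an integer multiple of $\mu$. Every entry of $w_t,u_m,S_t$ is an integer multiple of $\eta n\mu/(N\tau)$. These integers are bounded by a fixed polynomial in $d$ and $T$, so they have $O(\Lambda)$ bits.

Let $\mathcal F_t$ be the $\sigma$-field generated by all $\xi_r^i,\nu_r^i,a_r^i$ with $r\le t$. Then $w_t,z_t,S_t$ are $\mathcal F_{t-1}$-measurable.

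The next lemma implements the noisy transmission. It combines channel simulation by rejection sampling [25] with the randomized Hadamard transform [26].

**Lemma 2.** *Given $\mathcal F_{t-1}$, the vectors $w_t+\sigma\xi_t^i$, with exactly independent standard Gaussian $\xi_t^i$, can be delivered in an expected number of exchanges at most*
$$C\Lambda\Big(\frac d{N^2}+\frac{\|w_t\|^2}{\sigma^2NB}\Big).$$

*Proof.* First consider one sender that holds a vector $y$, and one receiver. Let $Q=\mathcal N(0,\sigma^2I)$, let $\varrho$ be the density of $\mathcal N(y,\sigma^2I)$ with respect to $Q$, and put $\kappa=\|y\|^2/\sigma^2$. The seed supplies independent samples $Z_1,Z_2,\dots$ from $Q$.

The sender draws a threshold $\theta>0$ with density $\alpha(\theta)=Q(\varrho\ge\theta)$. It sends the first index $J$ for which $\varrho(Z_J)\ge\theta$, using a prefix code of at most $2\log_2J+1$ bits. The density of $Z_J$ with respect to $Q$ is $\int_0^\infty\mathbf 1_{\{\varrho\ge\theta\}}\,d\theta=\varrho$, so $Z_J\sim\mathcal N(y,\sigma^2I)$. Given $\theta$, the mean of $J$ is $1/\alpha(\theta)$. Since $\mathbb E_Q[\varrho^4]=e^{6\kappa}$, the inequalities of Jensen and Markov give
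$$\mathbb E[\sqrt J]\le\int_0^\infty\sqrt{\alpha(\theta)}\,d\theta\le\int_0^\infty\min\{1,e^{3\kappa}\theta^{-2}\}\,d\theta=2e^{3\kappa/2}.\tag{7}$$

We next balance the load among the keepers. Let $\mathsf H_d$ be the Walsh–Hadamard matrix and $\mathsf D$ a diagonal matrix of fresh random signs from the seed. Put $\mathsf U=d^{-1/2}\mathsf H_d\mathsf D$ and $y=\mathsf Uw_t$. By Hoeffding's inequality and a union bound,
$$\mathbb E\|y\|_\infty^2\le C\Lambda\|w_t\|^2/d.$$
Because $\mathsf H_d=\mathsf H_n\otimes\mathsf H_{d/n}$, the keepers can compute $y$ as follows. They apply the signs and transform their rows, send column group $r$ to keeper $r$, and transform the columns. This takes $O(\Lambda d/N^2)$ exchanges and leaves $d/n$ entries of $y$ with each keeper.

Each keeper now sends its part of $y$ to each agent by an independent run of the procedure above. Each agent assembles the parts and applies $\mathsf U^{\mathsf T}$. The result has the required law.

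There are at most $N^2$ indices. Given $y$, (7) and Jensen's inequality yield
$$\mathbb E[\max\ln J]\le2\ln\sum\mathbb E[\sqrt J]\le2\ln(2N^2)+\frac{3d\|y\|_\infty^2}{n\sigma^2}.$$
After each exchange of data, the keepers use one more exchange to tell everyone whether they have finished. The transmission therefore takes $O(1+\max\ln J/B)$ exchanges. Taking expectations and using $d\ge N^2$ proves the lemma. □

Let $p_t^i$ be the gradient of $h^i$ at $q_t^i$, which exists with probability 1, and let $p_t=\frac1N\sum_ip_t^i$.

**Lemma 3.** *For every $t$:*

(a) $\|\mathbb E[g_t-p_t\mid\mathcal F_{t-1}]\|\le1/(4dT)$;

(b) $\mathbb E[\|g_t\|^2\mid\mathcal F_{t-1}]\le6$ *and* $\|g_t\|\le d$.

*Proof.* Condition on $\mathcal F_{t-1}$. The point $q=q_t^i$ is then isotropic Gaussian, with standard deviation at least $\sigma\sqrt\tau/T=(dT)^{-1/2}$ in each coordinate. Put $\Delta_j(x)=(h^i(x+\mu e_j)-h^i(x))/\mu\in[-1,1]$. Convexity gives
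$$\Delta_j(q-\mu e_j)\le\langle p_t^i,e_j\rangle\le\Delta_j(q).$$
By Pinsker's inequality, the expectations of the two outer terms differ by at most $\mu\sqrt{dT}$. Including the rounding error, we obtain
$$\mathbb E\|\gamma_t^i-p_t^i\|_1\le d\mu(1+\sqrt{dT})\le\frac1{4dT}.$$
Averaging (6) over the groups gives $\frac1N\sum_i\gamma_t^i$, which proves (a).

Since $\|\gamma_t^i-p_t^i\|_\infty\le2$, we have $\mathbb E\|\gamma_t^i\|^2\le2+4\,\mathbb E\|\gamma_t^i-p_t^i\|_1\le3$. The groups are independent, so
$$\mathbb E\|g_t\|^2\le\mathbb E\Big\|\frac1N\sum_i\gamma_t^i\Big\|^2+\frac n{N^2}\sum_i\mathbb E\|\gamma_t^i\|^2\le6.$$
Finally, $\|g_t\|\le n\sqrt{d/n}\le d$. □

The factor $2-s/\tau$ in (4) is the damping. It produces the negative term in the next lemma, which will bound the communication.

**Lemma 4.** *For any vectors $g_1,\dots,g_T$,*
$$\sum_{t=1}^T\langle g_t,z_t-x^*\rangle\le\frac1{2\eta}+\eta\sum_{t=1}^T\|g_t\|^2-\frac1{8\eta\tau}\sum_{t=1}^T\|w_t\|^2.$$

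*Proof.* Fix an epoch $m$. Put $G_s=\sum_{r=1}^sg_{m\tau+r}$ and $\eta_s=\eta(2-s/\tau)$. For $t=m\tau+s$,
$$\langle g_t,w_t\rangle=\frac{\eta_s}2\big(\|g_t\|^2+\|G_{s-1}\|^2-\|G_s\|^2\big).$$
Summing over the epoch gives
$$\sum_t\langle g_t,w_t\rangle\le\eta\sum_t\|g_t\|^2-\frac\eta{2\tau}\sum_{s=1}^{\tau-1}\|G_s\|^2-\frac\eta2\|G_\tau\|^2.$$
Also,
$$\langle G_\tau,u_m-x^*\rangle=\frac{\|u_m-x^*\|^2-\|u_{m+1}-x^*\|^2}{2\eta}+\frac\eta2\|G_\tau\|^2.$$
Add the last two relations, use $\|w_t\|\le2\eta\|G_{s-1}\|$, and sum over the epochs. □

The noise $Y^i_{m,s}$ stays in the queries of agent $i$ until the epoch ends, so the iterates come to depend on it. The following lemma bounds this effect with no factor of $d$. Its proof uses the Gaussian change of measure familiar from PAC-Bayesian bounds [27].

**Lemma 5.** *Let $\phi^1,\dots,\phi^N$ be 1-Lipschitz, and let $Y^1,\dots,Y^N$ be independent with law $\mathcal N(0,\rho^2I)$. Let $D$ be a square-integrable random vector that may depend on them arbitrarily. If $\nu$ is standard Gaussian and independent of $(D,Y^1,\dots,Y^N)$, then*
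$$\frac1N\sum_i\mathbb E\big[\phi^i(D+\sqrt2\rho\nu)-\phi^i(D+Y^i+\rho\nu)\big]\le\sqrt{\frac{\mathbb E\|D\|^2}N}.$$

*Proof.* For deterministic $x$, define
$$Z(x)=\frac1N\sum_i\big(\mathbb E[\phi^i(x+Y^i)]-\phi^i(x+Y^i)\big).$$
The left-hand side of the claim equals $\mathbb E[Z(D+\rho\nu)]$. Gaussian concentration for Lipschitz functions [28] gives $\mathbb E[e^{\beta Z(x)}]\le e^{\beta^2\rho^2/(2N)}$ for every $x$ and every $\beta>0$.

The relative entropy of $\mathcal N(D,\rho^2I)$ with respect to $\mathcal N(0,\rho^2I)$ is $\|D\|^2/(2\rho^2)$. For fixed $D,Y^1,\dots,Y^N$, the variational formula for relative entropy [28] therefore gives
$$\beta\,\mathbb E_\nu[Z(D+\rho\nu)]\le\frac{\|D\|^2}{2\rho^2}+\ln\mathbb E_\nu[e^{\beta Z(\rho\nu)}].$$
Taking expectations and applying Jensen's inequality, we get
$$\mathbb E[Z(D+\rho\nu)]\le\frac{\mathbb E\|D\|^2}{2\beta\rho^2}+\frac{\beta\rho^2}{2N}.$$
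Minimizing over $\beta$ proves the claim. □

We can now prove the upper bound.

**Theorem 6.** *Let $d\ge N^2$ and $0<\epsilon\le1$. On every connected network, with probability at least $3/4$, the method gives all agents the same $\epsilon$-solution within*
$$C\chi\ln^2(d/\epsilon)\Big(\frac d{\epsilon^2}+\frac{Nd}{B\epsilon^{2/3}}\Big)$$
*iterations.*

*Proof.* Define $\phi_t^i(S)=t\,h^i(S/t)$ for $t\ge1$, and $\phi_0^i(S)=\|S\|$. These functions are convex and 1-Lipschitz. If $p$ is a subgradient of $h^i$ at $(S+z)/t$, then
$$\phi_t^i(S+z)-\phi_{t-1}^i(S)\le h^i(x^*)+\langle p,z-x^*\rangle.\tag{8}$$
To see this, let $b+\langle p,\cdot\rangle$ be the supporting affine function at that point. Then $\phi_t^i(S+z)=tb+\langle p,S+z\rangle$. Moreover, $\phi_{t-1}^i(S)\ge(t-1)b+\langle p,S\rangle$, which also holds for $t=1$ because $\|p\|\le1$. Finally, $b\le h^i(x^*)-\langle p,x^*\rangle$.

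With $Y^i_{m,0}=0$ and an independent standard Gaussian vector $\nu$, set
$$A_{m,s}=\frac1N\sum_i\mathbb E\Big[\phi^i_{m\tau+s}\Big(S_{m\tau+s}+Y^i_{m,s}+\sigma\sqrt{2\tau-s}\;\nu\Big)\Big].$$
For $t=m\tau+s$ with $s\ge1$, apply (8) with $z=z_t$ and $S=tq_t^i-z_t$. The vector $\sigma\xi_t^i+\sigma\sqrt{2\tau-s}\,\nu_t^i$ is independent of $\mathcal F_{t-1}$ and has law $\mathcal N(0,\sigma^2(2\tau-s+1)I)$. Hence
$$A_{m,s}-A_{m,s-1}\le h(x^*)+\mathbb E\langle p_t,z_t-x^*\rangle.\tag{9}$$

At the end of an epoch, the accumulated noise is discarded. Let $D_m$ be the sum of the $w_t$ in epoch $m$. Condition on $\mathcal F_{m\tau}$ and apply Lemma 5 with
$$\rho^2=\tau\sigma^2,\qquad Y^i=Y^i_{m,\tau},\qquad D=D_m,\qquad\phi^i(x)=\phi^i_{(m+1)\tau}(S_{m\tau}+\tau u_m+x).$$
After taking expectations, this gives
$$A_{m+1,0}-A_{m,\tau}\le\sqrt{\mathbb E\|D_m\|^2/N}.\tag{10}$$
Put $\Gamma=\tau^{-1}\sum_{t=1}^T\mathbb E\|w_t\|^2$, which is finite by Lemma 3(b). By the Cauchy–Schwarz inequality and $\tau\le N$, the right-hand sides of (10) sum to at most
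$$\sqrt{\frac T\tau\cdot\frac{\tau^2\Gamma}N}\le\sqrt{T\Gamma}.$$

Lemma 3(b) gives $\|z_t-x^*\|\le3d\sqrt T$. Lemmas 3 and 4 then yield
$$\sum_{t=1}^T\mathbb E\langle p_t,z_t-x^*\rangle\le\sqrt T\Big(1+\frac12+6-\frac\Gamma8\Big).$$
We also have $A_{0,0}\le\sqrt{2T}$ and, by Jensen's inequality, $A_{T/\tau,0}\ge T\,\mathbb E[h(S_T/T)]$. Summing (9) and (10), we obtain
$$\sqrt T\;\mathbb E\big[h(S_T/T)-h(x^*)\big]\le9+\sqrt\Gamma-\frac\Gamma8\le13-\frac\Gamma{16}.$$
The left-hand side is nonnegative. Consequently,
$$\mathbb E\big[h(S_T/T)-h(x^*)\big]\le\frac{13}{\sqrt T}\le\frac\epsilon{16},\qquad\sum_{t=1}^T\mathbb E\|w_t\|^2\le208\,\tau.\tag{11}$$
By (3) and Markov's inequality, the output is an $\epsilon$-solution with probability at least $7/8$.

It remains to count the exchanges. In each step, an agent makes $d/n+1$ evaluations and sends $d/n^2$ numbers to each keeper. This takes $O(\Lambda d/N^2)$ exchanges. Part (ii) takes $O(1+\Lambda d/(NB))$ exchanges per epoch. By Lemma 2 and (11), the total number $M$ of exchanges satisfies
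$$\mathbb E[M]\le C\Lambda\Big(\frac{Td}{N^2}+\frac d{NB}\Big(\frac{\tau^2}T+\frac T\tau\Big)\Big).\tag{12}$$
Here $\tau^2/T=O(T^{1/3})$, $T/\tau\le T/N+O(T^{1/3})$ and $T=O(\epsilon^{-2})$. The number $M$ does not depend on the meetings. Lemma 1 and Markov's inequality show that the method finishes within the stated number of iterations with probability at least $7/8$. □

**Remark 7.** Inequality (12) explains the exponent. The exact transmissions cost each agent $T/\tau$ vectors. The noisy corrections cost the equivalent of $\tau^2/T$ vectors. The two are equal at $\tau=T^{2/3}$, where each is $T^{1/3}$, of order $\epsilon^{-2/3}$.

## 4. Lower Bound

In this section, we show that no method improves this exponent in high dimension. The next theorem does not need the assumption $d\ge N^2$.

**Theorem 8.** *There are absolute constants $c,C>0$ such that, if $0<\epsilon\le c$ and*
$$d\ge C\ln(Nd)\max\{B,\epsilon^{-8/3}\},\tag{13}$$
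*then on every connected network*
$$k^*(\epsilon)\ge c\,\frac{Nd}{B\epsilon^{2/3}}.$$

*Proof.* Let $\mathcal X$ be the unit ball, and set
$$P=\lfloor(4\epsilon)^{-2/3}\rfloor,\qquad\lambda=\frac1{4P^2},\qquad b=\Big\lfloor\frac d{150B}\Big\rfloor,\qquad K=\Big\lfloor\frac{bN}{24}\Big\rfloor.$$
For suitable $c,C$, we have $2\le P\le d/2$ and $b\ge24$. It suffices to show that every method fails when it is given $k\le(P-1)K$ iterations.

*The instance.* Let $v_1,\dots,v_P$ be a uniformly random orthonormal family, and write $x_j=\langle v_j,x\rangle$. For $1\le s\le P$, define
$$\omega_s(x)=\max\{\langle a,x\rangle:\ \|a\|\le1,\ |\langle a,v_j\rangle|\le\lambda\text{ for all }j\le s\},$$
$$\psi_s(x)=\max_{j\le s}\{x_j+(P-j)\,\omega_s(x)\}.$$
Let $a_s(x)$ be the maximizer of least norm in the first definition. Let $r_s(x)=(\|x\|^2-\sum_{j\le s}x_j^2)^{1/2}$. Taking $a$ parallel to $x$, or to its component orthogonal to $v_1,\dots,v_s$, shows that
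$$\omega_s(x)\ge\lambda\|x\|,\qquad\omega_s(x)\ge r_s(x).\tag{14}$$
By rotational symmetry, $\psi_s(x)$ is a function of $\|x\|,x_1,\dots,x_s$ alone.

Call agent $i$ *active* if $\pi^i\le4/N$. At least $N/2$ agents are active. Give them the function $\psi_P/P$, which is convex and 1-Lipschitz. Give the other agents the zero function.

Fix a method, its seed and the sequence of meetings. We define a simulated run with a *level* $s$, initially 1. The queries of the active agents are processed in order. A query $x$ issued at level $s<P$ raises the level by one if
$$x_s<-\tfrac12\omega_s(x).\tag{15}$$
Every such query, whether or not it raises the level, is answered by $\psi_{s'}(x)/P$, where $s'$ is the resulting level. Queries of the other agents are answered by zero. The final estimate $\hat x$ of agent 1 is treated as a point issued at the final level.

*The simulated run is the real run.* Let $\mathcal E_1$ be the event that both of the following hold:

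(a) every point $x$ issued at a level $s$ satisfies $|x_j|\le\lambda\|x\|/2$ for all $j>s$;

(b) every query $x$ answered at a level $s$ satisfies $|\langle a_s(x),v_j\rangle|\le\lambda$ for all $j>s$.

Whether the $r$th point is issued, or answered, at level $s$ is determined by $v_1,\dots,v_s$. On that event, so is the point itself. Given these vectors, each $v_j$ with $j>s$ is uniform on the unit sphere of a space of dimension $d'\ge d/2$. Such a vector $v$ satisfies $\Pr(|\langle v,a\rangle|>\theta)\le2e^{-d'\theta^2/2}$ whenever $\|a\|\le1$ [29]. There are at most $4k+1$ points, so
$$\Pr(\mathcal E_1^c)\le4P(4k+1)\,e^{-d/(256P^4)}.\tag{16}$$

On $\mathcal E_1$, consider a query $x$ answered at level $s<P$. By (b), $a_s(x)$ is feasible in the definition of $\omega_P(x)$, so $\omega_P(x)=\omega_s(x)$. Denote this value by $\omega$.

We have $x_s\ge-\omega/2$. If $x$ did not raise the level, this is the negation of (15). If it did, it was issued at level $s-1$, and the inequality follows from (a) and (14). For $j>s$, (a) and (14) now give
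$$x_j+(P-j)\omega\le\tfrac12\omega+(P-s-1)\omega\le x_s+(P-s)\omega.$$
Hence $\psi_P(x)=\psi_s(x)$. On $\mathcal E_1$ all simulated answers are correct, so the two runs coincide.

*Raising the level takes many meetings of one agent.* Fix $s<P$ and condition on $v_1,\dots,v_{s-1}$. This determines whether the simulated run reaches level $s$, the moment at which it does, and the states of all agents at that moment. The vector $v_s$ is uniform on the unit sphere of the orthogonal complement $H$ of $v_1,\dots,v_{s-1}$, which has dimension $d'\ge d/2$.

Fix an active agent and consider its next $b$ meetings, including the current one if it takes part. There are at most $2^{(B+1)b}$ sequences of messages that it could receive in them. Fix one sequence. Run the agent alone on these messages, and answer its queries by $\psi_s/P$. It makes at most $2b$ queries, and each answer depends on $v_s$ only through $\langle v_s,x\rangle$.

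Project the queries on $H$ and orthonormalize them in order, adding arbitrary directions when necessary. This gives $2b$ orthonormal directions, each determined by the inner products of $v_s$ with the earlier ones. Given those inner products, the remaining part of $v_s$ is uniform on a sphere in the orthogonal complement. By induction, the $2b$ inner products have the same joint law as the first $2b$ coordinates of a uniform unit vector in $\mathbb R^{d'}$.

If a query $x$ satisfies (15), then (14) gives
$$x_s^2>\tfrac15\big(x_s^2+r_s(x)^2\big)=\tfrac15\|\Pi_H[x]\|^2.$$
The squares of the $2b$ inner products then sum to more than $1/5$. The probability of the latter event is $\Pr(4X>X')$, where $X$ and $X'$ are independent chi-square variables with $2b$ and $d'-2b$ degrees of freedom. It is at most
$$\mathbb E\big[e^{(4X-X')/16}\big]=(9/4)^b(9/8)^{-d'/2}\le(9/4)^be^{-d/34}.$$

If the agent raises the level from $s$ within these $b$ meetings of the simulated run, then it issues the same query in one of the isolated runs. A union bound over the message sequences bounds the probability of this by
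$$2^{(B+1)b}(9/4)^be^{-d/34}\le9^{Bb}e^{-d/34}\le e^{-d/70}.$$
Let $\mathcal E_2$ be the event that this happens for no agent and no level. Then
$$\Pr(\mathcal E_2^c)\le PNe^{-d/70}.\tag{17}$$

*Conclusion of the proof.* We now average over the seed and the meetings. Let $\mathcal E_3$ be the event that no active agent has more than $b$ meetings in any $K$ consecutive iterations that start among the first $k$. For one agent and one such interval, the probability of failure is at most $(4eK/(Nb))^b\le2^{-b}$. Hence
$$\Pr(\mathcal E_3^c)\le Nk2^{-b}.\tag{18}$$
Since $k\le Nd^2$, condition (13) with large $C$ makes the sum of (16)–(18) smaller than $1/2$.

On $\mathcal E_2\cap\mathcal E_3$, successive levels are reached at least $K$ iterations apart. The level is therefore below $P$ after $k$ iterations. If $\mathcal E_1$ also holds and $\hat x\in\mathcal X$, then
$$\psi_P(\hat x)\ge\langle v_P,\hat x\rangle\ge-\frac\lambda2\ge-\frac1{8\sqrt P}.$$
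The feasible point $x^\circ=-P^{-1/2}\sum_jv_j$ has $\omega_P(x^\circ)\le\lambda\sqrt P$, so $\psi_P(x^\circ)\le-3/(4\sqrt P)$. Thus
$$f(\hat x)-f(x^*)\ge\frac N{2P}\cdot\frac5{8\sqrt P}>\epsilon N.$$
The method fails with probability greater than $1/2$ on the random instance, and hence on some fixed instance. □

For the first term of (1), we use the result of Zhang, Zhang, Qi and Lin [8]. For sufficiently large $d$ and sufficiently small $\delta\ge d^{-1/2}$, a randomized algorithm needs at least $cd/(\delta^2\ln(1/\delta))$ exact values to minimize a convex 2-Lipschitz function over the unit ball to accuracy $\delta$ with probability $1/2$. Their hard functions have the form $\max_j\langle a_j,x\rangle$ with $\|a_j\|\le2$. These are positively homogeneous, so queries outside the ball give no advantage.

We now state the main result.

**Theorem 9.** *There are absolute constants $c,C>0$ with the following property. Let $N\ge2$, $B\ge1$, $0<\epsilon\le c$, $d\ge N^2$ and $d/\ln d\ge C\epsilon^{-8/3}$. On every connected network,*
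$$c\Big(\frac d{\epsilon^2\ln d}+\frac{Nd}{B\epsilon^{2/3}}\Big)\le k^*(\epsilon)\le C\chi\ln^2d\,\Big(\frac d{\epsilon^2}+\frac{Nd}{B\epsilon^{2/3}}\Big).$$

*Proof.* The upper bound is Theorem 6, since $\ln(d/\epsilon)=O(\ln d)$.

For the lower bound, give all agents the same function from [8], divided by two. A run of $k$ iterations makes at most $4k$ evaluations. Taking $\delta=2\epsilon$ gives $k^*(\epsilon)\ge cd/(\epsilon^2\ln d)$.

If (13) holds, Theorem 8 supplies the second term. Otherwise, since $\ln(Nd)\le2\ln d$, our assumptions imply $d/B=O(\ln d)$. The second term is then $O(\sqrt d\,\epsilon^{-2/3}\ln d)$, which is at most a constant times the first. □

**Remark 10.** When the agents wake at unit rate, the elapsed time is about $k/N$. Under the assumptions of Theorem 9, and when $\chi$ is polylogarithmic, the optimal time is
$$\frac d{\epsilon^2\min\{N,\;B\epsilon^{-4/3}\}}$$
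up to logarithmic factors. In particular, with one-bit messages, up to $\epsilon^{-4/3}$ agents can share the work almost as efficiently as a centralized method. For larger networks, a linear speedup requires longer messages.

## 5. Conclusion

We have determined, up to logarithmic factors, the effect of message quantization on gossip-based gradient-free convex optimization over well-connected networks in high dimension. The centralized cost $d/\epsilon^2$ is increased by the additive term $Nd/(B\epsilon^{2/3})$, which is the cost of telling the agents where to evaluate.

Several questions remain. On poorly connected networks, our bounds differ by the factor $\chi$. They are not shown to match when $N>\sqrt d$ or when $\epsilon$ is below about $d^{-3/8}$. Finally, the method relies on a known network, a shared seed and an encoder whose running time we do not bound. It would be useful to attain the same rate with less.
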